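# The Optimal Adversarial Loss for Gaussian Data Is Hard to Compute and Hard to Attain

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-agnostic lower bounds on adversarial loss serve as a yardstick for robust training, and Gaussian data is the standard case in which they can be evaluated. For two classes with a common covariance, the bound comes from a small convex program and a linear classifier attains it. We show that both properties fail once the covariances may differ. Against an $\ell_\infty$ adversary, it is NP-hard to decide whether the optimal cross-entropy loss of two given Gaussians is close to $0$ or close to its maximum $\ln 2$, even with a small constant relative slack in the budget. For three Gaussians, deciding whether any classifier does noticeably better than guessing is PSPACE-complete. If one-way functions exist, there are two explicit Gaussians whose optimal loss is exponentially small, while one polynomial-time attack reduces every polynomial-size classifier to chance. All three results come from a construction that encodes Boolean formulas in the conflicts between Gaussian classes. In the other direction, we show that for two Gaussians, quadratic classifiers give up at most a factor $O(\sqrt{\log d})$ in the budget and a fixed power in the error.

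## 1 Introduction

When a robustly trained model has high adversarial loss, the cause may lie in the training method or in the data. Classifier-agnostic lower bounds were developed to tell these apart. Bhagoji et al. (2019) and Pydi & Jog (2020) characterized the smallest $0$–$1$ loss that any classifier can achieve against a test-time adversary. Bhagoji et al. (2021) treated the cross-entropy loss, computed its optimum on finite datasets, and found that robust training falls short of it. They also observed that in high dimension the optimum on a sample can be far below the optimum on the population. They obtained the population optimum for two Gaussians with a common covariance, and proposed general continuous distributions and multiple classes as the next steps.

Variational formulas now cover those cases (García Trillos et al., 2023; García Trillos & García Trillos, 2025). They are infinite-dimensional, and they leave open the question on which the diagnostic use of the bounds depends:

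*If the data distribution is known exactly, can its optimal adversarial loss be computed, and can an efficient classifier come close to it?*

Under standard complexity assumptions we answer no to both parts, with **one Gaussian per class** and the usual $\ell_\infty$ adversary. Without an adversary this is quadratic discriminant analysis: the optimal classifier has a closed form, and its loss can be estimated by sampling.

Earlier computational barriers to robust classification place a hard object in the samples, such as a pseudorandom string, a codeword or a hidden non-Gaussian direction (Bubeck et al., 2018a,b; Degwekar et al., 2019). Bubeck et al. (2018a) singled out hardness for natural distributions as the main question left by their work. Gaussians seem to leave no room for such an object. They are determined by two moments and are log-concave, and the relation "these two points can be perturbed to the same point" is convex.

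Our starting point is that a typical Gaussian vector lies near the boundary of an $\ell_1$ ball. This lets a system of linear inequalities read most of its signs. Further inequalities impose a Boolean formula on those signs, and each inequality becomes one feature. The adversary can confuse the classes if uniform bit strings can be coupled so as to satisfy the formula, and cannot if every coupling violates it noticeably.

### 1.1 Summary of Contributions

**A general encoding of formulas by Gaussian classes:** We turn a coupling problem for Boolean formulas into a classification problem with one nondegenerate Gaussian per class. The encoding also amplifies any inverse-polynomial gap to a constant gap in the loss (Theorem 1).

**Hardness of computing the lower bound:** For two Gaussians, no nontrivial additive approximation of the optimal loss is possible in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem 2). For three Gaussians, approximating it is PSPACE-complete (Theorem 3). Both results hold for the cross-entropy and the $0$–$1$ loss.

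**A gap to optimality that efficient training cannot close:** Assuming only one-way functions, we give two Gaussians on which the best classifier is almost perfectly robust and every efficient classifier is at chance (Theorem 4). We also prove that for two Gaussians, the budgets in such a separation can differ by at most a factor $O(\sqrt{\log d})$ (Theorem 5).

## 2 Conflicts Between Gaussian Classes

This section builds the encoding. We first reduce bounds on the loss to two geometric conditions. We then show how linear inequalities read Gaussian signs, and finally turn the inequalities into features.

### 2.1 Problem formulation

There are $K\in\{2,3\}$ equally likely classes. Class $y$ has distribution $P_y=\mathcal N(\mu_y,\Sigma_y)$ on $\mathbb R^d$, with $\Sigma_y\succ0$. We write $P$ for the joint distribution of point and label. A soft classifier is a Borel map $h$ from $\mathbb R^d$ to probability vectors on the labels.

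**Test-time adversary:** An adversary with budget $\epsilon>0$ sees $(x,y)$ and may replace $x$ by any point of $N_\epsilon(x)=x+[-\epsilon,\epsilon]^d$. Points $x^1,\dots,x^K$, one from each class, are *in conflict* if their neighborhoods have a common point.

**Loss functions:** Following Bhagoji et al. (2021), let $q_h(x,y)=\inf_{\tilde x\in N_\epsilon(x)}h(\tilde x)_y$. This function is universally measurable. The optimal cross-entropy loss and the optimal accuracy are
$$L_\epsilon(P)=\inf_h\mathbb E[-\ln q_h(x,y)],\qquad \mathrm{Acc}_\epsilon(P)=\sup_h\mathbb E[q_h(x,y)].$$
Guessing uniformly has loss $\ln K$ and accuracy $1/K$.

**Problem Statement:** The input consists of $\epsilon$ and the means and covariances, as rational numbers. The task is to approximate $L_\epsilon(P)$ or $\mathrm{Acc}_\epsilon(P)$.

**Definition 1.** The classes are *$\eta$-confusable* at budget $\epsilon$ if some coupling of $P_1,\dots,P_K$ is in conflict with probability at least $1-\eta$. They are *$\eta$-separable* at budget $\epsilon$ if there are compact sets $U_y$ with $P_y(U_y)\ge1-\eta$ such that no tuple in $U_1\times\dots\times U_K$ is in conflict.

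**Lemma 1 (From conflicts to losses).** *Let $0<\eta\le1/2$.*

1. *If the classes are $\eta$-confusable, then $L_\epsilon\ge(1-\eta)\ln K$ and $\mathrm{Acc}_\epsilon\le1/K+\eta$.*
2. *If they are $\eta$-separable, then $L_\epsilon\le\ln(K-1)+2\eta+\eta\ln(K/\eta)$, and some classifier has robust accuracy at least $(1-\eta)/(K-1)$.*

*Proof.* A tuple in conflict satisfies $\sum_yq_h(x^y,y)\le1$ for every $h$. By convexity, it also satisfies $\frac1K\sum_y-\ln q_h(x^y,y)\ge\ln K$. Averaging over the coupling gives the first claim.

For the second, every $\tilde x$ lies outside $U_y+[-\epsilon,\epsilon]^d$ for some $y$. Let $h(\tilde x)$ be uniform on the labels other than the first such $y$. Then $q_h(x,y)\ge1/(K-1)$ for all $y$ and all $x\in U_y$. This gives the accuracy bound, and $(1-\eta)h+\eta/K$ gives the loss bound. ∎

### 2.2 Reading signs with linear inequalities

For $b\in[-1,1]^k$ and small $\tau>0$, the distance $\|g-\tau b\|_1$ is nearly minimized at $b=\operatorname{sign}(g)$. When $g$ is a standard Gaussian vector, the minimum is concentrated around a known value. An upper bound on this distance therefore forces $b$ to be close to $\operatorname{sign}(g)$.

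To allow a constant slack in the budget, we will express this using only bounded auxiliary variables. The next lemma, a version of the truncation argument of Lyubarskii & Vershynin (2010), absorbs the Gaussian tails.

Let $\mathcal A$ be a list of vectors in $\{\pm1\}^k$ such that a random member has 4-wise independent uniform coordinates. A list of length $O(k^2)$ can be built in polynomial time (Alon et al., 1986). For $v\in\mathbb R^{\mathcal A}$, put $Wv=\mathbb E_{a\in\mathcal A}[v_aa]$.

**Lemma 2 (Bounded representations).** *We have $\|Wv\|_2\le(\mathbb E_av_a^2)^{1/2}\le\|v\|_\infty$. Given $e\in\mathbb R^k$, $J$ rounds of linear maps and clipping produce a vector $v$ with $\|v\|_\infty\le1$, such that $\|e-Wv\|_2\le2^{-J-1}$ whenever $\|e\|_2\le1/2$.*

*Proof.* The first claim follows from $\langle Wv,z\rangle=\mathbb E_a[v_a\langle a,z\rangle]$ and Cauchy–Schwarz.

Suppose $\|e\|_2\le\rho$, and let $v_a$ be $\langle a,e\rangle$ clipped to $[-\rho,\rho]$. We have $e=\mathbb E_a[\langle a,e\rangle a]$ and $\mathbb E_a\langle a,e\rangle^4\le3\rho^4$. Since
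$$(|z|-\rho)_+\le z^2/(4\rho)\qquad\text{for all real }z,\tag{1}$$
the first claim gives $\|e-Wv\|_2\le\sqrt3\rho/4\le\rho/2$. Apply this step to the successive residuals with $\rho=\frac12,\frac14,\dots,2^{-J}$, and add the resulting vectors. ∎

Fix $0<\tau\le1/100$. Put $B=\tau^{-2}$ and $c=\sqrt{2/\pi}$, and let $\theta$ be a multiple of $\tau^2/2$ in $[c-\tau+2\tau^2,\ c-\tau+3\tau^2]$. We write $\operatorname{avg}_l$ for the average over $l\in[k]$.

Call $g\in\mathbb R^k$ *regular* if it has no zero coordinate and
$$\operatorname{avg}_l|g_l|\ge c-\tau^2,\qquad\operatorname{avg}_l\big||g_l|-\tau\big|\le\theta,\qquad\operatorname{dist}_2(g,[-B,B]^k)\le\tau^2\sqrt k.\tag{2}$$
Regularity depends only on the absolute values of the coordinates.

The *sign system* for $g$ has auxiliary variables $b,u,t\in\mathbb R^k$ and $v\in\mathbb R^{\mathcal A}$. Its inequalities, for all $l$ and $a$, are
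$$-1\le b_l\le1,\qquad-1\le v_a\le1,\qquad-t_l\le u_l\le t_l,\qquad\operatorname{avg}_lt_l\le\theta,$$
$$-\tau^2\le\big(g-\tau b-u-2\tau^2\sqrt k\,Wv\big)_l\le\tau^2.\tag{3}$$
The *margin* of an inequality $p\le p'$ is $p'-p$.

**Lemma 3 (Properties of the sign system).**

1. *A standard Gaussian vector is regular with probability at least $1-3e^{-k\tau^4/8}$.*
2. *Every $g$ with nonzero coordinates has explicit canonical auxiliary values, all in $[-B,B]$, with $b=\operatorname{sign}(g)$. If $g$ is regular, they put every margin in $[0,2B]$.*
3. *If $g$ is regular and some auxiliary values make every margin at least $-\tau^2$, then $\operatorname{avg}_l|b_l-\operatorname{sign}(g_l)|\le12\tau$.*

*Proof.* (1) The first quantity in (2) has mean $c$. The second has mean
$$c-\tau+2\,\mathbb E(\tau-|g_1|)_+\le c-\tau+\tau^2,$$
because $|g_1|$ has density at most $1$. By inequality (1), the third has mean at most $\sqrt{3k}/(4B)\le\tau^2\sqrt k/2$. The three quantities have Lipschitz constants $k^{-1/2}$, $k^{-1/2}$ and $1$. A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by $r$ in a given direction with probability at most $e^{-r^2/(2\Lambda^2)}$. A union bound finishes this part.

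(2) Set $b=\operatorname{sign}(g)$, let $u$ be $g-\tau b$ clipped to $[-B,B]^k$, and set $t_l=|u_l|$. Obtain $v$ from Lemma 2 applied to
$$e=\frac{g-\tau b-u}{2\tau^2\sqrt k},\qquad J=\lceil\log_2k\rceil.$$
Suppose $g$ is regular. The second condition in (2) gives $\operatorname{avg}_lt_l\le\theta$. Since $|g_l-\tau b_l-u_l|\le(|g_l|-B)_+$, the third gives $\|e\|_2\le1/2$. The vector in (3) therefore has Euclidean norm at most $\tau^2\sqrt k\,2^{-J}\le\tau^2$. So all inequalities hold, and by inspection no margin exceeds $2B$.

(3) Let $s=\operatorname{sign}(g)$. Write $g=\tau b+u+2\tau^2\sqrt k\,Wv+r$, where $\|r\|_\infty\le2\tau^2$. The margins and Lemma 2 give
$$\operatorname{avg}_ls_lu_l\le\theta+2\tau^2,\qquad\operatorname{avg}_ls_l\big(2\tau^2\sqrt k\,Wv\big)_l\le2\tau^2\|Wv\|_2\le3\tau^2.$$
Consequently
$$c-\tau^2\le\operatorname{avg}_ls_lg_l\le\tau\operatorname{avg}_ls_lb_l+c-\tau+10\tau^2,$$
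so $\operatorname{avg}_l(1-s_lb_l)\le11\tau$. Since $1-s_lb_l\ge-\tau^2$, we have $|b_l-s_l|\le(1-s_lb_l)+2\tau^2$, and the claim follows. ∎

### 2.3 Boolean formulas as Gaussian classes

**Definition 2.** A *$K$-part formula* $F$ is a list of clauses, each with at most six literals, on variables $s=(s^1,\dots,s^K)\in(\{\pm1\}^m)^K$. The value $+1$ means true. Let $\operatorname{viol}_F(s)$ be the fraction of clauses that $s$ violates.

- $F$ is *coupled* if there is a distribution on satisfying assignments under which each $s^y$ is uniform on $\{\pm1\}^m$.
- $F$ is *$\delta$-blocked* if there are functions $f_y:\{\pm1\}^m\to[-1,1]$ with
$$\sum_yf_y(s^y)\le\operatorname{viol}_F(s)\ \text{ for all }s,\qquad\sum_y\mathbb Ef_y\ge\delta,\tag{4}$$
where the expectations are over uniform inputs.

The functions $f_y$ need not be efficiently computable.

**Theorem 1 (Gaussian encoding).** *Let $F$ be a $K$-part formula, let $\delta,\eta\in(0,1/2]$, and put $\tau=1/\lceil100/\delta\rceil$. In time $\operatorname{poly}(|F|,1/\delta,\log(1/\eta))$ one can compute $K$ nondegenerate Gaussians and a budget $\epsilon$ with the following properties.*

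1. *If $F$ is coupled, the classes are $\eta$-confusable at budget $\epsilon$.*
2. *If $F$ is $\delta$-blocked, the classes are $\eta$-separable at budget $\epsilon+\tau^2/4$.*

*All output numbers are ratios of integers of magnitude $\operatorname{poly}(|F|,1/\delta,1/\eta)$. If $K=2$, then $\epsilon=\tau^{-2}$, so the second budget is $(1+\tau^4/4)\epsilon$.*

*Proof.* Let $k$ be a perfect square of order $\tau^{-4}\log(m/\eta)$ with
$$4Km\,e^{-k\tau^4/8}\le\eta/4.\tag{5}$$

**Latent variables.** Class $y$ has a latent variable $Z^y=(G^y,X^y)$ with independent components. The first, $G^y$, is an $m\times k$ standard Gaussian matrix. Its rows correspond to the variables of part $y$, and its columns to $k$ copies of $F$.

Each of the $Km$ rows gets its own sign system. Let $D$ be the total number of auxiliary variables, so that a vector in $\mathbb R^D$ assigns values to all of them. The second component is $X^y\sim\mathcal N(0,\sigma^2I_D)$, with $\sigma=\lceil4BD/\eta\rceil$. Its large variance will let the adversary choose the differences $X^1-X^y$ almost freely.

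**Inequalities.** Consider the following list.

- (C1) The sign system of every row of $G^1$ and $G^2$, with auxiliary values read from $X^1-X^2$.
- (C2) For every clause and every column $l$, the inequality $\sum(1\pm b_{il})\ge2$. The sum runs over the literals $\pm s_i$ of the clause, and $b_{il}$ is the variable $b_l$ of row $i$, read from $X^1-X^2$.

When $K=3$ we add two more groups.

- (C3) The sign system of every row of $G^3$, with auxiliary values read from $X^1-X^3$.
- (C4) The coordinatewise inequalities $X^2\le X^3$ and $X^3\le X^2$.

Number the inequalities $j=1,\dots,d$. Each involves only two classes $y_j<y_j'$, so its margin has the form
$$\lambda_j=\alpha_j(Z^{y_j})-\beta_j(Z^{y_j'}),$$
with $\alpha_j$ affine and $\beta_j$ linear.

**Features.** If $K=2$, set $\epsilon=B$. If $K=3$, let $\epsilon$ be the least integer with $\epsilon\ge B$ and $\epsilon^2\ge(4/\eta)\sum_j\mathbb E\beta_j^2$. Let $\xi^y\sim\mathcal N(0,\nu^2I_d)$ be independent of $Z^y$, with $\nu=1/\lceil8dB/\eta\rceil$. Markov's inequality gives
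$$\Pr\big[\|\xi^y\|_\infty>\tau^2/4\big]\le16dB^2\nu^2\le\eta/4.\tag{6}$$
A point of class $y$ has coordinates
$$x^y_j=\xi^y_j+\begin{cases}\alpha_j(Z^y)-\epsilon&y=y_j,\\ \beta_j(Z^y)+\epsilon&y=y_j',\\ 0&\text{otherwise.}\end{cases}\tag{7}$$
This vector is Gaussian, with covariance at least $\nu^2I$. All coefficients have polynomial magnitude and a polynomially bounded common denominator, which gives the bounds on size and time.

**Coupled formulas.** Draw $k$ independent satisfying assignments from the distribution in Definition 2 and use them as the columns of a sign matrix. Multiply its entries by absolute values of independent standard Gaussians. This defines $G=(G^1,\dots,G^K)$, and each $G^y$ is a standard Gaussian matrix. Let $w\in[-B,B]^D$ collect the canonical auxiliary values of all rows.

Draw $X\sim\mathcal N(0,\sigma^2I_D)$ independently of $G$, and put $X^y=X$ for $y\ge2$. Conditionally on $G$,
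$$d_{\rm TV}\big(\text{law of }X+w,\ \mathcal N(0,\sigma^2I_D)\big)\le\|w\|_2/\sigma\le\eta/4.\tag{8}$$
A maximal coupling gives a vector $X^1$ that equals $X+w$ with probability at least $1-\eta/4$ and has conditional law $\mathcal N(0,\sigma^2I_D)$. In particular, $X^1$ is independent of $G$. Use one independent noise vector $\xi$ for all classes. We have now coupled $P_1,\dots,P_K$.

With probability at least $1-3\eta/4$, all rows are regular, $X^1=X+w$, and, if $K=3$, every $|\beta_j|$ is at most $\epsilon$. On this event every margin lies in $[0,2B]\subseteq[0,2\epsilon]$. For (C1) and (C3) this is Lemma 3. The margins of (C2) lie in $[0,10]$ because every column satisfies $F$, and those of (C4) are zero.

Put $\tilde x_j=\beta_j(Z^{y_j'})+\xi_j$. In the three cases of (7), the difference $x^y_j-\tilde x_j$ equals $\lambda_j-\epsilon$, $\epsilon$ and $-\beta_j$. Hence $\tilde x$ lies in every neighborhood.

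**Blocked formulas.** Let $s^y_l$ be the sign vector of column $l$ of $G^y$. Call $(Z^y,\xi^y)$ *typical* if all rows of $G^y$ are regular, $\|\xi^y\|_\infty\le\tau^2/4$, and
$$\operatorname{avg}_lf_y(s^y_l)\ge\mathbb Ef_y-\tau.$$
By Hoeffding's inequality, the last condition fails with probability at most $e^{-k\tau^2/2}$. By Lemma 3, (5) and (6), the typical set has probability at least $1-\eta/2$. Choose a compact subset of probability at least $1-\eta$, and let $U_y$ be its image under (7).

Suppose that points $x^y\in U_y$ are in conflict at budget $\epsilon+\tau^2/4$, and fix typical preimages. For every $j$,
$$2\epsilon+\tau^2/2\ \ge\ x_j^{y_j'}-x_j^{y_j}\ \ge\ 2\epsilon-\lambda_j-\tau^2/2,$$
so $\lambda_j\ge-\tau^2$.

Let $b$ be read from $X^1-X^2$, and let $s_{il}$ be the sign in row $i$ and column $l$ of $G$. Lemma 3 gives
$$\operatorname{avg}_l|b_{il}-s_{il}|\le13\tau\qquad\text{for every row }i.$$
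For the rows of $G^3$ we have also used (C4), which gives $\|X^2-X^3\|_\infty\le\tau^2$.

If column $l$ violates a clause, then $\sum(1\pm s_{il})=0$ over its literals, whereas $\sum(1\pm b_{il})\ge2-\tau^2$ by (C2). So $\sum|b_{il}-s_{il}|\ge1$ over these at most six literals. Each clause is therefore violated by at most a $78\tau$ fraction of the columns. Using (4),
$$\delta-3\tau\le\operatorname{avg}_l\sum_yf_y(s^y_l)\le\operatorname{avg}_l\operatorname{viol}_F(s^1_l,\dots,s^K_l)\le78\tau.$$
This contradicts $\tau\le\delta/100$. ∎

## 3 Hardness of Computing Lower Bounds

We now choose formulas for Theorem 1. A coupled formula must have uniform parts, but a witness is rarely uniform. Splitting each witness bit between two classes removes this difficulty.

**Hidden variables:** Let $\Phi(s,\pi)$ be a 3-CNF formula with *visible* variables $s=(s^1,\dots,s^K)$ and *hidden* variables $\pi$. Add new variables $\pi^1$ to part 1 and $\pi^2$ to part 2, and substitute the coordinatewise product $\pi=\pi^1\pi^2$. Each clause now has at most eight falsifying assignments, on at most six variables. Replace it by one clause excluding each of them, and pad the parts to equal length. Call the resulting $K$-part formula $\Phi^\sharp$.

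**Lemma 4 (Splitting a witness).** *We have $\operatorname{viol}_{\Phi^\sharp}(s,\pi^1,\pi^2)\ge\frac18\operatorname{viol}_\Phi(s,\pi^1\pi^2)$. If some distribution on satisfying assignments of $\Phi$ makes every $s^y$ uniform, then $\Phi^\sharp$ is coupled.*

*Proof.* The number of violated clauses is unchanged, and the total number grows by a factor of at most eight. For the second claim, draw $(s,\pi)$, draw $\pi^1$ and the padding uniformly and independently, and set $\pi^2=\pi^1\pi$. Each of $\pi^1$ and $\pi^2$, taken alone, is uniform and independent of $s$. ∎

### 3.1 Two classes

**Theorem 2 (Two Gaussians are NP-hard).** *There is a constant $\gamma>0$ such that, for every fixed $\zeta\in(0,1/4)$, it is NP-hard to distinguish the following cases for two given Gaussians and a given budget $\epsilon$:*

1. *$L_\epsilon\ge\ln2-\zeta$ and $\mathrm{Acc}_\epsilon\le\frac12+\zeta$;*
2. *$L_{(1+\gamma)\epsilon}\le\zeta$ and $\mathrm{Acc}_{(1+\gamma)\epsilon}\ge1-\zeta$.*

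*This holds even if all numerators and denominators are written in unary.*

*Proof.* By the PCP theorem (Arora et al., 1998), there is a constant $\kappa>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas $\Phi$ from those in which every assignment violates at least a $\kappa$ fraction of the clauses.

Treat all variables of $\Phi$ as hidden. If $\Phi$ is satisfiable, then $\Phi^\sharp$ is coupled. In the other case, the constants $f_1=\kappa/8$ and $f_2=0$ show that $\Phi^\sharp$ is $\kappa/8$-blocked. Apply Theorem 1 with $\delta=\kappa/8$ and a small constant $\eta$, and then Lemma 1. The slack $\gamma=\tau^4/4$ depends only on $\kappa$. ∎

### 3.2 Three classes

With three classes, conflicts can express an interactive proof. We use two lemmas, whose proofs appear in Appendix A.

**Lemma 5 (Interactive proofs as three-part formulas).** *From a quantified Boolean formula $\Psi$ one can compute in polynomial time a 3-part formula $F$ and a number $\delta\ge1/\operatorname{poly}(|\Psi|)$, such that $F$ is coupled if $\Psi$ is true and $\delta$-blocked if $\Psi$ is false.*

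**Lemma 6 (Polynomial space suffices).** *For Gaussian classes, $L_\epsilon$ and $\mathrm{Acc}_\epsilon$ can be computed to within $\pm\zeta$ in space polynomial in the input length and $1/\zeta$.*

**Theorem 3 (Three Gaussians are PSPACE-complete).** *For every fixed $\zeta\in(0,1/12)$, it is PSPACE-complete to distinguish the following cases for three given Gaussians and a given budget $\epsilon$:*

1. *$L_\epsilon\ge\ln3-\zeta$ and $\mathrm{Acc}_\epsilon\le\frac13+\zeta$;*
2. *$L_\epsilon\le\ln2+\zeta$ and $\mathrm{Acc}_\epsilon\ge\frac12-\zeta$.*

*This holds even if all numerators and denominators are written in unary.*

*Proof.* For hardness, apply Lemma 5, then Theorem 1 with a small constant $\eta$, and then Lemma 1. Separability at a larger budget implies separability at $\epsilon$. Lemma 6 gives membership. ∎

Unless $\mathrm{NP}=\mathrm{PSPACE}$, it follows that neither case has short, efficiently checkable certificates in general.

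In Theorems 2 and 3 we may also take $\eta=2^{-n}$, where $n$ is the length of the original formula. With numbers in binary, both theorems then hold for $\zeta=2^{-d^{a}}$, for some constant $a>0$.

## 4 Attaining the Bounds with Efficient Classifiers

Hardness of computing the bound does not by itself exclude a small classifier that attains it. This section shows that such a classifier may not exist, and then limits how large the separation can be.

### 4.1 A gap for every efficient classifier

**Model of computation:** For distributions indexed by $n$, an *efficient classifier* is a family of Boolean circuits of size $\operatorname{poly}(n)$ that read binary digits of the input and output class probabilities. The circuits may depend arbitrarily on the distribution. They include all polynomial-size neural networks of polynomial precision, however they were trained. A randomized attack runs in *polynomial time* if its output can be computed to $p$ binary places in time $\operatorname{poly}(n,p)$, with failure probability at most $2^{-n}$.

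**Theorem 4 (The optimal loss is not efficiently attainable).** *Suppose that one-way functions secure against polynomial-size circuits exist. Then there are constants $\epsilon,\gamma>0$ and, for each $n\ge2$, two Gaussians computable in time $\operatorname{poly}(n)$, with the following properties.*

1. *A linear classifier has error at most $2^{-n}$ on unperturbed data.*
2. *At budget $(1+\gamma)\epsilon$, some classifier has robust error at most $2^{-n}$, and $L_{(1+\gamma)\epsilon}=O(n2^{-n})$.*
3. *There is a polynomial-time attack with budget $\epsilon$ under which every efficient classifier has accuracy at most $\frac12+n^{-\omega(1)}$ and cross-entropy loss at least $\ln2-n^{-\omega(1)}$. The attack does not depend on the classifier.*

We use two published results.

- **Pseudorandom generators** (Håstad et al., 1999). Under the assumption, there is a polynomial-time map $\Gamma:\{\pm1\}^n\to\{\pm1\}^{4n}$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.
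- **PCPs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). There are a constant $\kappa>0$ and a polynomial-time map from circuits $C$ to 3-CNF formulas $\Phi(a,\omega)$ with two properties. If $C$ accepts $a$, a proof $\omega$ satisfying $\Phi(a,\omega)$ can be computed in polynomial time. If $a$ differs from every accepted input in at least a tenth of its positions, every $\omega$ leaves at least a $\kappa$ fraction of the clauses violated.

*Proof.* Let $C$ accept $(z,r)\in\{\pm1\}^{5n}$ when $z=\Gamma(r)$, and let $\Phi$ be its proximity formula. Make $z$ visible in part 2, and make $\pi=(r,\omega)$ hidden.

Call $z$ *far* if it differs from every output of $\Gamma$ in at least $n/2$ positions. By Hoeffding's inequality and a union bound, a uniform $z$ is far with probability at least $1-2^ne^{-9n/8}\ge1/2$. If $z$ is far, then for every $r$ the pair $(z,r)$ has relative distance at least $1/10$ from all accepted inputs. By Lemma 4, the functions $f_1=0$ and $f_2=\frac\kappa8\mathbf 1[z\text{ is far}]$ show that $\Phi^\sharp$ is $\kappa/16$-blocked.

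Apply Theorem 1 with $\delta=\kappa/16$ and $\eta=2^{-n}$. Lemma 1 gives property 2, with $\gamma=\tau^4/4$.

**The linear classifier.** Take the two inequalities $j,j'$ in one instance of (3). Their margins sum to $2\tau^2$ identically, so $\beta_j+\beta_{j'}=0$ and $\alpha_j+\alpha_{j'}=2\tau^2$. Apart from noise, $x_j+x_{j'}$ equals $2\tau^2-2\epsilon$ in class 1 and $2\epsilon$ in class 2. By (6), its sign gives property 1.

**The attack.** On a point of class 2, subtract $\epsilon$ from every coordinate. The result is $\beta(Z^2)+\xi^2$, where $\beta=(\beta_j)_j$.

On a point $x^1$ of class 1, proceed as follows.

1. Draw $Z^1=(G^1,X^1)$ from its conditional law given $x^1$. Explicitly, draw a fresh latent variable and feature vector $(Z_0,x_0)$ of class 1, and put $Z^1=Z_0+\operatorname{Cov}(Z_0,x_0)\Sigma_1^{-1}(x^1-x_0)$. Define $\xi^1$ by (7). The pair $(Z^1,\xi^1)$ has its original joint law.
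2. For each column $l$, draw a seed $r_l$, put $z_l=\Gamma(r_l)$, and compute the proof $\omega_l$. Read $\pi^1_l$ from the signs of $G^1$, and let $\pi^2_l$ be its coordinatewise product with $(r_l,\omega_l)$.
3. Multiply the sign columns $(z_l,\pi^2_l)$ entrywise by absolute values of fresh standard Gaussians. Call the resulting matrix $\widetilde G^2$.
4. Compute the canonical auxiliary values $w$ of $G^1$ and $\widetilde G^2$. Put $\widetilde Z^2=(\widetilde G^2,X^1-w)$ and $\lambda_j=\alpha_j(Z^1)-\beta_j(\widetilde Z^2)$.
5. Add to $x^1_j$ the number $\epsilon-\lambda_j$, clipped to $[-\epsilon,\epsilon]$.

The attack always respects the budget. Apart from taking signs of standard Gaussians, its real operations have Lipschitz constants at most $2^{\operatorname{poly}(n)}$. Each output coordinate contains the independent summand $\xi^1_j$, so its density is at most $1/\nu$. Working to $\operatorname{poly}(n,p)$ bits therefore gets all signs and $p$ output places right, except with probability $2^{-n}$.

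**Indistinguishability.** Every column satisfies $\Phi^\sharp$. Regularity depends only on absolute values, so all rows of $G^1$ and $\widetilde G^2$ are regular except with probability $\eta/4$. In that case every $\lambda_j$ lies in $[0,2\epsilon]$, no clipping occurs in step 5, and the output is $\beta(\widetilde Z^2)+\xi^1$.

As in (8), replacing $X^1-w$ by an independent $\mathcal N(0,\sigma^2I_D)$ vector costs at most $\eta/4$ in total variation. The strings $\pi^2_l$ are uniform and independent of the seeds.

Now consider the following randomized map on strings $z_1,\dots,z_k$. It appends uniform bits to each, multiplies by Gaussian absolute values to get a matrix $G$, draws independent $X$ and $\xi$, and returns $\beta(G,X)+\xi$.

- On uniform strings, it produces the attacked class 2.
- On $\Gamma(r_1),\dots,\Gamma(r_k)$, it produces the attacked class 1, up to total variation $\eta/2$.

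The digits that a classifier reads can be computed in polynomial time, as above. A hybrid argument over the $k=\operatorname{poly}(n)$ seeds shows that every efficient classifier has accuracy at most $\frac12+n^{-\omega(1)}$. Jensen's inequality gives the bound on its cross-entropy loss. ∎

Taking $\eta=n^{-a}$ for a constant $a$ gives covariances with polynomially bounded entries and condition number. The error terms then become $O(n^{-a}\log n)$.

The assumption is also necessary, by the win-win argument of Degwekar et al. (2019). Properties 2 and 3 make the rounded attacked classes efficiently samplable, statistically far apart and computationally indistinguishable. Such a pair implies one-way functions (Goldreich, 1990).

### 4.2 A limit on the gap

For general distributions, the two budgets in a statement like Theorem 4 can differ by a polynomial factor. For Gaussians, the following result limits the ratio.

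**Theorem 5 (Quadratic classifiers).** *Take any two nondegenerate Gaussians in $\mathbb R^d$ and any $\epsilon>0$, and put $\epsilon'=\epsilon\sqrt{1+2\ln(4d)}$. There is a polynomial of degree at most two whose sign has robust error at budget $\epsilon$ at most*
$$2\big(1-\mathrm{Acc}_{\epsilon'}(P)\big)^{1/8}.$$

The polynomial comes from a convex program over $(2d+1)\times(2d+1)$ matrices. The proof is in Appendix B.

## 5 Related Work

**Information-theoretic lower bounds.** The conflict formulation and the questions studied here come from Bhagoji et al. (2019; 2021). Multi-class versions are due to García Trillos et al. (2023) and Dai et al. (2023), with general losses treated by García Trillos & García Trillos (2025). The algorithms in this literature, including those of García Trillos et al. (2024), take an explicit list of points as input. For a fixed number of classes, their programs have polynomial size. Our input is a distribution, and the hardness comes from its dimension.

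**Gaussian models of robustness.** Exact solutions are known for two classes with a common covariance (Bhagoji et al., 2019; 2021; Dan et al., 2020). They are also known for certain three-class problems with a common covariance (Dobriban et al., 2020) and for unequal variances on the line (Pydi & Jog, 2020). We know of no earlier hardness result for the optimal adversarial loss with one Gaussian per class.

**Computational limits of robust classification.** Bubeck et al. (2018a) proved a statistical-query lower bound for distributions with hidden non-Gaussian directions. The use of pseudorandom against uniform strings is due to Bubeck et al. (2018b). Nakkiran (2019) and Degwekar et al. (2019) constructed tasks that have robust classifiers but no efficient ones, and these are the closest precedents for Theorem 4. Their separations in budget can be much larger than ours, but their data consists of purpose-built objects such as codewords. In our construction the data is exactly Gaussian, and pseudorandom strings enter only through the attack. Awasthi et al. (2019) proved hardness results and an $O(\sqrt{\log d})$ approximation for robustly learning quadratic classifiers. Their benchmark is the best quadratic classifier, whereas Theorem 5 competes with all classifiers.

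**Sources of the techniques.** Amplification by independent copies follows the treatment of statistical distance by Sahai & Vadhan (2003). Lemma 5 combines the protocol of Shamir (1992) and Shen (1992) with the ring gadget for three-dimensional matching (Garey & Johnson, 1979). That approximating an exponentially large linear program can capture PSPACE is known from no-signaling proofs (Ito et al., 2009; Ito, 2010), which suggested Lemmas 5 and 6. Theorem 5 is in the spirit of the quadratic detectors of Juditsky & Nemirovski (2016). The main new ingredient is the Gaussian encoding of Theorem 1.

## 6 Discussion

A gap between a trained model and the population lower bound need not indicate poor training or too little data. Even for two known Gaussians, every efficient classifier can have essentially the largest possible gap, and the bound itself can be intractable. Efficient evaluation on continuous distributions therefore needs assumptions beyond smoothness, log-concavity or a known density.

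The results have limits. The covariances are worst-case, and we make no claim about covariances estimated from images. The constant $\gamma$ is small, and the linear classifier in Theorem 4 remains robust up to budget $(1-8\gamma)\epsilon$. The largest possible ratio of budgets for Gaussians lies between $1+\gamma$ and $O(\sqrt{\log d})$, and we do not know its order. Two other questions remain open: whether the two-class problem is also PSPACE-hard, and whether Gaussians are tractable against an $\ell_2$ adversary.

## A Proofs for Theorem 3

Notation in the appendices is local to each proof.

### A.1 Proof of Lemma 5

**The protocol.** We may assume that $\Psi$ is in prenex form, with $n$ variables and a CNF matrix in which each variable occurs at most three times. To arrange this, replace the occurrences of each variable by innermost existential copies, tied to the original by a cycle of implications.

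Let $T$ be the least power of two with $T\ge n(n+1)$, and let $\mathbb F$ be a field of size $q=8T$. Arithmetize the matrix as
$$p_T=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell)\Big),$$
where a literal is $z_j$ or $1-z_j$. For a polynomial $p$, write $p|_0$ and $p|_1$ for its restrictions to $z_j=0$ and $z_j=1$. As in Shen (1992), we use three operations on the variable $z_j$:
$$\text{linearize: }(1-z_j)\,p|_0+z_j\,p|_1,\qquad\forall:\ p|_0\,p|_1,\qquad\exists:\ 1-(1-p|_0)(1-p|_1).$$
Apply the quantifiers from the inside out, linearizing all variables before each, and pad with further linearizations to reach $T$ steps. This gives polynomials $p_T,\dots,p_0$ on $\mathbb F^n$, all of degree at most three in each variable. The last one is the constant truth value of $\Psi$. Let $j_i$ be the variable used in passing from $p_i$ to $p_{i-1}$.

A *history* is a string $r$ over $\mathbb F$ of length at most $T$. Put $z(\varnothing)=0$, and obtain $z(rt)$ from $z(r)$ by setting coordinate $j_{|r|+1}$ to $t$. Define $\operatorname{val}(r)=p_{|r|}(z(r))$. Let $\mathcal M$ be the set of the $q^4$ univariate polynomials of degree at most three. We use only the following facts.

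- $\operatorname{val}(\varnothing)$ is $1$ if $\Psi$ is true and $0$ otherwise. For $|r|=T$, the value $\operatorname{val}(r)$ is computable in polynomial time.
- For $|r|<T$, the map $g_r:t\mapsto\operatorname{val}(rt)$ belongs to $\mathcal M$.
- There is a polynomial-time function $I(r,g)$ with $I(r,g_r)=\operatorname{val}(r)$. It applies the operation of step $|r|+1$, at the point $z(r)$, to the values $g(0)$ and $g(1)$.

**Three distributions.** Put $\omega=1/(Tq^5)$. The first two distributions are equal. Each chooses $i\in[T]$, then $r\in\mathbb F^{i-1}$, $g\in\mathcal M$ and $e\in\mathbb F^2$, all uniformly, and outputs $(r,g,e)$. This atom has mass $\omega q^{-|r|-1}$.

The third distribution puts mass $\omega q^{-|r|}$ on each pair $(r,v)$ consisting of a history and a field element, with two exceptions. It omits $(\varnothing,1)$, and it omits the pairs with $|r|=T$ and $v\ne\operatorname{val}(r)$. The included pairs have total mass
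$$\omega\big[(q-1)+(T-1)q+1\big]=\omega Tq=q^{-4}.$$
The remaining mass goes to a symbol $\bot$.

Since $T$ and $q$ are powers of two, polynomial-size circuits sample all three distributions exactly from uniform bits. For the third, draw one of $Tq^5$ indices, and let the first $(T+1)q$ encode a length and a value $v$. Draw $r$ of that length and output $(r,v)$. Output $\bot$ instead if the index is unused or the pair is omitted.

**Allowed triples.** For $e=(t,u)$, define
$$\operatorname{tip}(r,g,e)=\begin{cases}(rt,\ g(t))&u=0,\\(r,\ I(r,g)+u)&u\ne0.\end{cases}$$
Order $\mathbb F^2$, and let $e^+$ be the cyclic successor of $e$. The allowed triples are
$$\text{type I: }\big((r,g,e),\,(r,g,e),\,\operatorname{tip}(r,g,e)\big),\qquad\text{type II: }\big((r,g,e),\,(r,g,e^+),\,\bot\big).$$

**If $\Psi$ is true.** Draw $(r,g,e)$ from the first distribution. Use type I if $g=g_r$ and type II otherwise. The first two marginals are correct.

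For the third, fix a history $r$. If $|r|\ge1$, the pair $(r,\operatorname{val}(r))$ receives mass $\omega q^{-|r|}$ from one atom with $u=0$. If $|r|<T$, each pair $(r,v)$ with $v\ne\operatorname{val}(r)$ receives mass $q\cdot\omega q^{-|r|-1}$ from the $q$ atoms with $u=v-\operatorname{val}(r)$. No other mass reaches a pair. Since $\operatorname{val}(\varnothing)=1$, this is exactly the third distribution. So the three distributions have a coupling supported on allowed triples.

**If $\Psi$ is false.** Put $f_3(\bot)=0$ and
$$f_3(r,v)=\mathbf 1[v=\operatorname{val}(r)]-\frac{q+3}{q^2}.$$
Now $\operatorname{val}(\varnothing)=0$, so the third distribution includes $(r,\operatorname{val}(r))$ for histories of all $T+1$ lengths. Hence
$$\mathbb Ef_3=\omega(T+1)-\frac{q+3}{q^2}\,\omega Tq=\omega\Big(1-\frac{3T}q\Big)\ge\frac\omega2.$$

Fix $(r,g)$, and count the $e$ for which the indicator in $f_3(\operatorname{tip}(r,g,e))$ equals one. If $g=g_r$, there are exactly $q$. If $g\ne g_r$, there are at most three with $u=0$, because distinct polynomials in $\mathcal M$ agree in at most three points. There are at most $q$ with $u\ne0$. In both cases, the average $\bar f$ of $f_3(\operatorname{tip}(r,g,e))$ over the $q^2$ values of $e$ is at most zero.

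Define
$$f_1(r,g,e)=-\sum_{e'\le e}\big(f_3(\operatorname{tip}(r,g,e'))-\bar f\big),\qquad f_2(r,g,e^+)=-f_1(r,g,e).$$
The function $f_1$ vanishes at the last $e$. So $f_1+f_2+f_3$ equals $\bar f\le0$ on every triple of type I, and it equals $0$ on every triple of type II. Moreover $\mathbb Ef_1+\mathbb Ef_2=0$, and $|f_y|\le2q^2$ for each $y$.

**The formula.** Let $C(s^1,s^2,s^3)$ be a circuit that runs the three samplers and accepts if the resulting triple is allowed. Introducing a hidden variable for each gate gives a 3-CNF formula $\Phi(s,\pi)$ that is satisfiable in $\pi$ exactly when $C$ accepts $s$. Let $M$ be its number of clauses, and put $F=\Phi^\sharp$.

If $\Psi$ is true, draw an allowed triple from the coupling above, and draw each $s^y$ uniformly among the inputs that produce its entry. Each $s^y$ is then uniform, so $F$ is coupled by Lemma 4.

If $\Psi$ is false, compose each $f_y$ with its sampler and divide by $48Mq^2$. When $C$ accepts, the sum of the three functions is at most $0$. When $C$ rejects, it is at most $1/(8M)\le\operatorname{viol}_F$. Thus $F$ is $\delta$-blocked with $\delta=\omega/(96Mq^2)$. ∎

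### A.2 Proof of Lemma 6

It suffices to reach error $O(\zeta)$ for $\zeta\le1/2$. Let $\varphi(p)=1-p$ for the accuracy, and let $\varphi(p)=-\ln((1-\zeta)p+\zeta/K)$ for the cross-entropy. With $H=K/\zeta$, both functions are convex, decreasing and $H$-Lipschitz on $[0,1]$, with values in $[0,H]$. Put
$$V_\epsilon(P)=\inf_h\mathbb E\,\varphi(q_h).$$
In the first case $V_\epsilon=1-\mathrm{Acc}_\epsilon$. In the second, $L_\epsilon\le V_\epsilon\le L_\epsilon+2\zeta$, because $(1-\zeta)h+\zeta/K$ is a classifier and $\varphi(p)\le-\ln p+2\zeta$. Changing $P$ by $\zeta/H$ in total variation changes $V_\epsilon$ by at most $\zeta$.

**Discretization.** Let $\rho=2^{-J}\epsilon$, and obtain $P'$ by rounding all coordinates down to multiples of $\rho$. Inclusion of neighborhoods gives
$$V_{\epsilon-\rho}(P)\le V_\epsilon(P')\le V_{\epsilon+\rho}(P).$$
The outer terms are the values of $V_\epsilon$ on the dilations of $P$ by $(1\mp2^{-J})^{-1}$. The means, covariances and inverse covariances have norm at most $2^{\rm poly}$. For a polynomial $J$, both dilations are therefore within $\zeta/H$ of $P$ in total variation, and $|V_\epsilon(P')-V_\epsilon(P)|\le\zeta$.

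Next, truncate to a box of radius $2^{\rm poly}$ and approximate the cell masses by Riemann sums. This gives a distribution within $\zeta/H$ of $P'$ on $2^{\rm poly}$ labeled grid points $v=(x_v,y_v)$. Its masses $p_v$ have polynomially many bits and are computable in polynomial space.

A classifier on the grid extends to $\mathbb R^d$ by rounding its input down. This does not change its robust loss at grid points, because $\epsilon$ is a multiple of $\rho$. It remains to approximate
$$V=\min_h\sum_vp_v\max_{z\in N(v)}\varphi(h(z)_{y_v}),$$
where $N(v)$ consists of the $S=2^{\rm poly}$ grid points in $N_\epsilon(x_v)$.

**Solving the finite problem.** For $t=1,\dots,T$, with $T=\lceil2H^2\ln S/\zeta^2\rceil$, let $\pi_{t,v}$ be the distribution on $N(v)$ with
$$\pi_{t,v}(z)\propto\exp\Big(\frac\zeta{H^2}\sum_{t'<t}\varphi(h_{t'}(z)_{y_v})\Big).$$
For each $z$, choose a probability vector $h_t(z)$ that minimizes, to within $\zeta$, the weighted average of $\varphi(h_t(z)_{y_v})$ with weights proportional to $p_v\pi_{t,v}(z)$. We find it by a fixed search over a fine grid of the simplex, and choose arbitrarily if all weights vanish. Then
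$$V_t:=\sum_{v,z}p_v\,\pi_{t,v}(z)\,\varphi(h_t(z)_{y_v})\le V+\zeta.$$

Exponential weights with rate $r$, $S$ actions and payoffs in $[0,H]$ has regret at most $(\ln S)/r+rH^2T/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Here that is at most $\zeta T$. Applying it to each $v$, and then using convexity of $\varphi$, gives
$$\frac1T\sum_tV_t\ge\sum_vp_v\max_{z\in N(v)}\frac1T\sum_t\varphi(h_t(z)_{y_v})-\zeta\ge V-\zeta.$$
So the average of the $V_t$ is within $\zeta$ of $V$.

Every nonzero weight is at least $2^{-\rm poly}$. An entry of $h_t$ can therefore be computed in polynomial space, given access to the entries of $h_1,\dots,h_{t-1}$. We recompute those entries whenever they are needed. The recursion has polynomial depth $T$, so the total space is polynomial. ∎

## B Proof for Theorem 5

Let $M$ range over the second-moment matrices of random vectors $(1,x,x')\in\mathbb R^{2d+1}$. These are the positive semidefinite matrices with first diagonal entry $1$. For a polynomial $p(x,x')$ of degree at most two, write $\mathbb E_Mp$ for its mean. Let $Q_1$ and $Q_2$ be the Gaussians with the moments that $M$ assigns to $x$ and $x'$. Consider the program
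$$\Delta=\min_M\ \mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2)\quad\text{s.t.}\quad\mathbb E_M(x_j-x_j')^2\le4\epsilon^2\ \text{ for all }j.$$
Each divergence is an affine function of $M$ minus half the log-determinant of a principal block, so the program is convex. The objective has compact sublevel sets. The choice $x=x'\sim P_1$ has finite value and satisfies the constraints strictly. Hence there are a minimizer $M^*$, with nondegenerate marginals $Q_1^*,Q_2^*$, and Lagrange multipliers $\lambda_j\ge0$.

**A classifier with error $e^{-\Delta/2}$.** Put
$$c(x,x')=\sum_j\lambda_j\big((x_j-x_j')^2-4\epsilon^2\big),\qquad\psi_y=\ln\frac{dQ_y^*}{dP_y}.$$
These are polynomials of degree at most two, and $\mathbb E_{M^*}c=0$ by complementary slackness. We have
$$\mathrm{KL}(Q_y\|P_y)=\mathbb E_{Q_y}\psi_y+\mathrm{KL}(Q_y\|Q_y^*),$$
and the last term has zero value and zero derivative at $M^*$. By first-order optimality of the Lagrangian, $M^*$ minimizes $\mathbb E_M[\psi_1(x)+\psi_2(x')+c]$ over all moment matrices, with value $\Delta$.

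Apply this to point masses, and put $g_1=\Delta/2-\psi_1$ and $g_2=\psi_2-\Delta/2$. Then
$$g_1(x)-g_2(x')\le c(x,x')\ \text{ for all }x,x',\qquad\mathbb E_{P_1}e^{-g_1}=\mathbb E_{P_2}e^{g_2}=e^{-\Delta/2}.$$
Define
$$f(z)=\sup_x\Big\{g_1(x)-2\sum_j\lambda_j\big((x_j-z_j)^2-\epsilon^2\big)\Big\}.$$
If $z\in N_\epsilon(x)$, then $f(z)\ge g_1(x)$. If $z\in N_\epsilon(x')$, then $(x_j-x_j')^2\le2(x_j-z_j)^2+2\epsilon^2$ for every $x$, so $f(z)\le g_2(x')$. In particular, $f$ is finite everywhere. As a finite partial supremum of a quadratic, it is a polynomial of degree at most two.

Predict class 1 when $f>0$. The robust errors on the two classes are at most $P_1(g_1\le0)$ and $P_2(g_2>0)$. By Markov's inequality, each is at most $e^{-\Delta/2}$.

**A lower bound at budget $\epsilon'$.** Let $(x,x')$ be jointly Gaussian with moments $M^*$. Each difference $x_j-x_j'$ has mean $a$ and variance $s^2$ with $a^2+s^2\le4\epsilon^2$. With $t^2=2\ln(4d)$, we have
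$$|x_j-x_j'|\le|a|+st\le2\epsilon\sqrt{1+t^2}=2\epsilon',$$
except with probability $1/(2d)$. So $x$ and $x'$ are in conflict at budget $\epsilon'$ with probability at least $1/2$.

Fix any classifier $h$, and put $r_y=1-q_h(\cdot,y)$ at budget $\epsilon'$. On a conflict, $r_1(x)+r_2(x')\ge1$. Hence $\mathbb E_{Q_y^*}r_y\ge1/4$ for some $y$. The data processing inequality, applied to a coin of bias $r_y$, gives
$$\Delta\ge\mathrm{KL}(Q_y^*\|P_y)\ge\frac14\ln\frac1{\mathbb E_{P_y}r_y}-\ln2.$$
Thus $\mathbb E_{P_y}r_y\ge e^{-4\Delta}/16$. Since $h$ was arbitrary and the classes are equally likely, $1-\mathrm{Acc}_{\epsilon'}\ge e^{-4\Delta}/32$. It follows that
$$e^{-\Delta/2}\le\big(32(1-\mathrm{Acc}_{\epsilon'})\big)^{1/8}\le2(1-\mathrm{Acc}_{\epsilon'})^{1/8}.$$
∎
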